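# First-Order Bias of the Kernel Conditional Hazard Estimator and Rectifiability of a Hilbert-Valued Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the covariate take values in a separable Hilbert space. In a smooth model, smoothing in the covariate gives the kernel estimator of the conditional hazard $\lambda$ the bias $h\langle\nabla\lambda,b(x,h)\rangle+O(h^2)$, where $b(x,h)$ is a normalized local mean displacement. We study which covariate laws make $b$ small, for a class of kernels containing the uniform, triangular and Epanechnikov ones. At almost every point whose small ball probability is at least polynomial along some sequence of radii, $\int_0^1\|b(x,h)\|^2dh/h$ is finite if and only if the point lies in the rectifiable part of the law. No dimension, density or doubling property is assumed, and in Euclidean space the polynomial condition is automatic. For a completely arbitrary law, $\|b(x,h)\|=O(h^\delta)$ with $\delta>0$ forces rectifiability, and exponentially small balls force $\limsup\|b(x,h)\|>0$, both almost everywhere. In infinite dimension these lower bounds concern the least favourable gradient at $x$.

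**Keywords:** Bias, centre of mass, conditional hazard function, functional data, kernel estimation, rectifiability, small ball probabilities.

## 1 Introduction

Kernel estimation of a hazard rate given a curve began with Ferraty *et al.* [10], in the framework of Ferraty and Vieu [11]. The basic bound on the bias is of order $h$, the bandwidth in the covariate. For a random vector with a smooth density the order is $h^2$. Bandwidth selection depends on knowing whether the term of order $h$ is really there.

Exact expansions are obtained by postulating the local behaviour of the covariate. Ferraty *et al.* [9] assume that a conditional mean is differentiable in the radius, and Birke and Greger [4] base a bias reduction on this type of expansion. Belkhir *et al.* [3], our starting point, assume that the rescaled covariate $(x-X)/h$ has a limiting density. Their first-order constant is the derivative of the model applied to a weighted centre of mass of this density. They also list three types of small ball behaviour: polynomial, exponential and logarithmic. Azaïs and Fort [1] showed that hypotheses on small balls can conceal a finite-dimensional model.

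The centre of mass has a separate history in geometric measure theory. Mattila [15] and Mattila and Preiss [16] studied measures whose balls are centred at their centres of mass. The result closest to ours concerns a measure $\mu$ on $\mathbb R^d$ and a prescribed integer $k$ such that $0<\limsup_{h\to0}h^{-k}\mu(B(x,h))<\infty$ almost everywhere. Such a measure is $k$-rectifiable if and only if

$$\int_0^1\Big|h^{-k-1}\int_{B(x,h)}(z-x)\,d\mu(z)\Big|^2\frac{dh}h<\infty\quad\text{almost everywhere.}\tag{1}$$

Sufficiency is due to Mayboroda and Volberg [17] (see also Jaye *et al.* [12]), and necessity to Villa [22]. Azzam *et al.* [2] and Dąbrowski [7] removed density assumptions from criteria of another kind, which measure directly the distance to flat measures of a prescribed dimension.

Our aim is to decide when the first-order bias is small without postulating a dimension or a local model. A kernel estimator divides by the local mass instead of $h^k$. We show that this self-normalized centre of mass produces the dimension, the density and the rectifiable structure by itself. Theorem 3.1 is an equivalence, valid for every law on $\mathbb R^d$, and in Hilbert space wherever small balls are not smaller than every power of $h$. Theorem 3.2 covers every law on a Hilbert space. It shows that, almost everywhere off the rectifiable part, the exponent $1$ in the worst-case bias $O(h)$ cannot be improved.

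## 2 General notations and conditions

Let $\mathscr F$ be a real separable Hilbert space. Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathscr F\times\mathbb R$, and let $\mu$ be the law of $X$. Balls are open, $\phi_x(h)=\mu(B(x,h))$, and $x$ lies in the support of $\mu$. Unless stated otherwise, "almost every" refers to $\mu$.

Write $F_Y(x,y)$ and $f_Y(x,y)$ for the conditional distribution function and density, and $\lambda=f_Y/(1-F_Y)$. With $K_i=K(\|X_i-x\|/h_K)$, the estimator of [3] is

$$\widehat\lambda(x,y)=\frac{h_H^{-1}\sum_iK_iH'((y-Y_i)/h_H)}{\sum_iK_i\,[1-H((y-Y_i)/h_H)]}.$$

For fixed $y$, the bias caused by smoothing in the covariate is

$$\mathfrak B(x,h)=\frac{\mathbb E[K(\|X-x\|/h)f_Y(X,y)]}{\mathbb E[K(\|X-x\|/h)(1-F_Y(X,y))]}-\lambda(x,y).$$

We define

$$b(x,h)=\frac{\mathbb E[K(\|X-x\|/h)(X-x)]}{h\,\mathbb E[K(\|X-x\|/h)]},\qquad J(x)=\int_0^1\|b(x,h)\|^2\frac{dh}h,$$

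and the set of points with polynomial small balls,

$$\mathscr P=\{x:\ \limsup_{h\to0}h^{-N}\phi_x(h)>0\text{ for some }N\}.$$

Let $\mathscr H^k$ be Hausdorff measure. Consider the Borel sets that are covered by countably many Lipschitz images of subsets of $\mathbb R^k$ and on which $\mu\ll\mathscr H^k$. Let $\mathscr R_k$ be one of maximal $\mu$-measure, so that $\mathscr R_0$ is the set of atoms. The *rectifiable part* of the law is $\mathscr R=\bigcup_{k\ge0}\mathscr R_k$. It is defined up to a null set.

Let $\mathrm{Lip}(B)$ denote the 1-Lipschitz functions vanishing outside $B$, and $\omega_k$ the volume of the unit ball of $\mathbb R^k$. A point $x$ is *$k$-flat* if there are $k$-dimensional subspaces $V_h$ such that, for every $R$,

$$\sup_{f\in\mathrm{Lip}(B(0,R))}\Big|\frac1{\phi_x(h)}\int f\Big(\frac{z-x}h\Big)d\mu(z)-\frac1{\omega_k}\int_{V_h}f\,d\mathscr H^k\Big|\longrightarrow0\quad(h\to0).\tag{2}$$

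We use two known facts.

**(D)** If $g\in L^1(\mu)$, then for almost every $x$ the mean of $|g-g(x)|$ over $B(x,h_j)$ tends to $0$ along every sequence $h_j\to0$ with $\sup_j\phi_x(5h_j)/\phi_x(h_j)<\infty$. Indeed, the $5r$-covering lemma gives a weak $(1,1)$ maximal inequality over such balls, and bounded continuous functions are dense.

**(R)** (Edelen *et al.* [8, Theorem 2.6].) Let $\nu$ be a finite Borel measure with bounded support in a Hilbert space. Suppose that, for $\nu$-almost every $x$, we have $\limsup_{h\to0}h^{-k}\nu(B(x,h))>0$, $\liminf_{h\to0}h^{-k}\nu(B(x,h))<\infty$ and
$$\int_0^1\Big(\inf_\Pi h^{-k-2}\int_{B(x,h)}\mathrm{dist}(z,\Pi)^2d\nu(z)\Big)\frac{dh}h<\infty,$$
where $\Pi$ runs over affine $k$-planes. Then $\nu\ll\mathscr H^k$, and $\nu$ is carried by countably many Lipschitz images of subsets of $\mathbb R^k$.

## 3 Asymptotic properties

We introduce the following assumptions.

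**(A1)** $K$ is non-increasing and Lipschitz on $[0,1)$, vanishes on $[1,\infty)$, and satisfies $K(t)\ge c(1-t)$ for some $c>0$.

**(A2)** $F_Y(x,y)<1$, and $f_Y(\cdot,y)$ and $F_Y(\cdot,y)$ have Lipschitz Fréchet derivatives near $x$.

**(A3)** $f_Y(x,y)>0$, and $f_Y$, $\partial_yf_Y$, $\partial_y^2f_Y$ are continuous near $(x,y)$. The function $H$ is the distribution function of a bounded, symmetric, compactly supported density $H'$.

### 3.1 Remarks on the assumptions

**Remark 3.1.** None of these assumptions concerns $\mu$. Apart from the value at $t=1$, (A1) contains the kernels of [3]. We always have $\|b\|\le1$. If $\dim\mathscr F=d<\infty$, then $\limsup h^{-d}\phi_x(h)>0$ almost everywhere, so $\mu(\mathscr P)=1$.

**Remark 3.2.** Under (A1) and (A2), Taylor's formula gives

$$\mathfrak B(x,h)=h\langle\nabla_x\lambda(x,y),b(x,h)\rangle+O(h^2).\tag{3}$$

Thus $h\|b(x,h)\|$ is the largest first-order bias over gradients of norm one.

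### 3.2 Characterization of the rectifiable part

**Theorem 3.1.** *Under (A1), for every law $\mu$ on $\mathscr F$ and almost every $x$,*
$$x\in\mathscr R\iff x\in\mathscr P\ \text{ and }\ J(x)<\infty.$$
*In particular, if $\dim\mathscr F<\infty$, then $\mathscr R=\{J<\infty\}$ up to a null set.*

Some notation is needed for the proof. Enlarging $\mathscr F$, we may suppose it infinite-dimensional. Put
$$e(x,h)^2=\int_{2h}^{3h}\|b(x,r)\|^2\,dr/r.$$
For $k\ge1$, call a compact set $E$ *$k$-good* if (2) holds uniformly on $E$ and $J$ is bounded on $E$. Following Jones [13] and Tolsa [20], for an affine $k$-plane $\Pi$ and $c\ge0$ set

$$\beta(x,h,\Pi)^2=\frac1{h^2\phi_x(h)}\int_{B(x,h)}\mathrm{dist}(z,\Pi)^2d\mu(z),$$

$$\alpha(x,h,\Pi,c)=\beta(x,h,\Pi)+\frac1{h\phi_x(h)}\sup_{f\in\mathrm{Lip}(B(x,h))}\Big|\int f\,d\mu-c\int_\Pi f\,d\mathscr H^k\Big|.$$

Let $\beta(x,h)$ and $\alpha(x,h)$ be the infima. Given a $k$-good set $E$, let $r_j=2^{-j}$ and let $N_j$ be a maximal $r_j/4$-separated subset of $E$. For a function $p(x,h)$ put
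$$[p]_j=\sum_{x\in N_j}\phi_x(r_j)\,p(x,r_j)^2,$$
and call $p$ *summable* if $\sum_j[p]_j<\infty$.

**Proof.** The direct implication is Lemma 3.4 below. Conversely, $J(x)<\infty$ implies $e(x,h)\to0$. By Lemma 3.1 and Egorov's theorem, almost all of $\mathscr P\cap\{J<\infty\}$ is covered by the atoms and countably many good sets. If $E$ is $k$-good, Lemmas 3.2 and 3.3 and (D) show that $\mu|_E$ satisfies the hypotheses of (R). Hence almost all of $E$ lies in $\mathscr R_k$. □

**Lemma 3.1.** *Almost every $x\in\mathscr P$ with $e(x,h)\to0$ is $k$-flat for some integer $k\ge0$, and is an atom if $k=0$.*

**Lemma 3.2.** *On a $k$-good set $E$, $\alpha$ is summable, and $\int_0^1\beta(x,h)^2dh/h<\infty$ for almost every $x\in E$.*

**Lemma 3.3.** *At almost every point of a $k$-good set, $h^{-k}\phi_x(h)$ has a limit in $(0,\infty)$.*

**Lemma 3.4.** *For almost every $x\in\mathscr R_k$, we have $\phi_x(h)\asymp h^k$ as $h\to0$, and $J(x)<\infty$.*

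We first smooth the kernel by averaging over bandwidths. Let $\rho$ be a smooth probability density supported in $[2,3]$, and $\kappa(u)=\int K(u/s)\rho(s)ds$. Then $\kappa$ is non-increasing, bounded below on $[0,1]$, zero beyond $3$, and smooth on $(0,\infty)$. For $u\le1$ we have $u\kappa''(u)=\int K'(u/s)\rho'(s)ds$. So $|\kappa'(u)|+|u\kappa''(u)|$ is bounded, and $G(w)=\kappa(\|w\|)w$ has a Lipschitz derivative. Put

$$S_h(x)=\int\kappa\Big(\frac{\|z-x\|}h\Big)d\mu(z),\qquad W_h(x)=\int G\Big(\frac{z-x}h\Big)d\mu(z).$$

With $w=(z-x)/h$, the operator $Q_h(x)=\int|\kappa'(\|w\|)|\,\|w\|^{-1}w\otimes w\,d\mu(z)$ is positive, and

$$hDW_h=Q_h-S_hI,\qquad\mathrm{tr}\,Q_h=h\partial_hS_h,\qquad\|W_h(x)\|\le C\phi_x(3h)\,e(x,h).\tag{4}$$

**Proof of Lemma 3.1.** We use blow-ups and a change of base point, as in Preiss [18]. Call a power of two $h$ *$(a,m)$-regular* at $x$ if $S_{2^ih}(x)\le2^{ai}S_h(x)$ for $1\le i\le m$. Call a sequence $h_j\to0$ *$a$-regular* if, for each $m$, its terms are eventually $(a,m)$-regular. Let $\gamma(x)$ be the infimum of the $a>0$ for which such a sequence exists.

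If $x\in\mathscr P$, then $h^{-a}S_h(x)$ is unbounded for some $a$. The scales at which it exceeds its values at all larger scales form an $a$-regular sequence. So $\gamma(x)<\infty$.

By Egorov's theorem we may work in a Borel set $E\subset\mathscr P$ on which $e\to0$ uniformly. For rational $a$, let $E_{a,m,l}$ be the set of points with no $(a,m)$-regular scale below $2^{-l}$. Fix $x\in E$ at which (D) holds for the indicators of $E$ and of all these sets.

Take $a>\gamma(x)$, $d=\lfloor a\rfloor$ and any $a$-regular sequence $h_j$. Let $\mu_j$ and $E_j$ be the images of $\mu/S_{h_j}(x)$ and $E$ under $z\mapsto(z-x)/h_j$. Then $\mu_j(B(0,3))\ge c$, and $\mu_j(B(0,R))$ is bounded for each $R$. By (D), $\mu_j(B(0,R)\setminus E_j)\to0$.

*Step 1: the blow-ups lie near $d$-dimensional subspaces.* Here $S,W,Q$ refer to $\mu_j$. Fix $a<a'<d+1$. Let $m_j\to\infty$ so slowly that $h_j$ is $(a,m_j+2)$-regular and
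$$2^{m_j}\sup\{e(z,r):z\in E,\ r\le2^{m_j}h_j\}\to0.$$

The function $s(t)=\log_2S_{2^t}(0)$ is non-decreasing, $s(0)=0$, and $s'=\mathrm{tr}\,Q/S$. Within $[0,m_j]$, the set where $s'>a'$ has length at most $am_j/a'$. The set where $s(t+2)-s(t)>L$ has length at most $2a(m_j+2)/L$. Fixing $L$ large, we find $M=M_j\to\infty$, $M\le2^{m_j}$, with
$$\mathrm{tr}\,Q_M(0)\le a'S_M(0),\qquad\mu_j(B(0,4M))\le CS_M(0).$$

By (4), $\|W_M\|=o(S_M(0)/M)$ on $E_j\cap B(0,R)$. Taylor's formula gives, uniformly on this set,
$$\|(I-Q_M(0)/S_M(0))z\|\le o(1)+CR^2/M\to0.$$
At most $d$ eigenvalues of $Q_M(0)/S_M(0)$ exceed $a'/(d+1)$. Let $V_j$ be a $d$-dimensional subspace containing the corresponding eigenvectors. Then

$$\sup\{\mathrm{dist}(z,V_j):z\in E_j\cap B(0,R)\}\to0\quad\text{for each }R.\tag{5}$$

Identify each $V_j$ with $\mathbb R^d$. By vague compactness and the Arzelà–Ascoli theorem, along a subsequence there is a Radon measure $\nu\ne0$ on $\mathbb R^d$ with $\int f\,d\mu_j-\int f\,d\nu\to0$ uniformly on each $\mathrm{Lip}(B(0,R))$. Every point of $\mathrm{supp}\,\nu$ is at distance $o(1)$ from $E_j$, and also from the image of any $E_{a'',m,l}$ containing $x$. In particular $W_r^\nu=0$ on $\mathrm{supp}\,\nu$ for all $r>0$.

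*Step 2: either $\gamma(x)\le d-1$ or $\nu$ is a multiple of Lebesgue measure.* The case $d=0$ is trivial. Now $S,W,Q$ refer to $\nu$.

Suppose that $DW_r(v)\neq0$ for some $r$ and some $v\in\mathrm{supp}\,\nu$. Near $v$ the support lies in a $C^1$ hypersurface, so it contains a point $v'$ with $\limsup_{r\to0}r^{1-d}\nu(B(v',r))>0$. Let $a''>d-1$ be rational and let $m\geq 1$. The record argument above, with an exponent between $d-1$ and $a''$, gives a power of two $r$ such that $S_{2^ir}(v')<2^{a''i}S_r(v')$ for $1\le i\le m$. These strict inequalities pass to $\mu_j$ at points approaching $v'$. Hence $x$ lies in no $E_{a'',m,l}$, and $\gamma(x)\le d-1$.

Otherwise $Q_r=S_rI$ on the support for all $r$. Taking traces gives $S_r(v)=c(v)r^d$. Suppose the support is not $\mathbb R^d$. Then a ball in its complement touches it at some $v$, so for a unit vector $u$ we have $\langle v'-v,u\rangle\ge-C|v'-v|^2$ on the support. Together with $\langle W_{3r}(v),u\rangle=0$, this gives
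$$\int_{B(v,3r)}|\langle v'-v,u\rangle|\,d\nu(v')=O(r^{d+2}).$$
Then $\langle Q_r(v)u,u\rangle=O(r^{d+1})$, a contradiction. So $W_r$ vanishes on all of $\mathbb R^d$. Now $G=-\nabla\Phi$ with $\Phi(v)=\int_{|v|}^\infty s\kappa(s)ds$. Thus $\nu*\Phi(\cdot/r)$ is constant for each $r$, and letting $r\to0$ proves the claim.

*Step 3: conclusion.* In the second case of Step 2, $S_{2^ih_j}(x)/S_{h_j}(x)\to2^{di}$. So in both cases $\gamma(x)\le\lfloor a\rfloor$. This holds for every $a>\gamma(x)$, so $\gamma(x)$ is an integer $k$.

Take $a=k+1/2$. Every $a$-regular sequence now has a subsequence whose limit is a multiple of Lebesgue measure on $\mathbb R^k$, and along it $S_{h_j}(x)/S_{h_j/2}(x)\to2^k<2^a$. Hence there is $m_0$ such that every sufficiently small $(a,m_0)$-regular scale satisfies $S_h(x)\le2^aS_{h/2}(x)$. If such an $h$ is $(a,m)$-regular with $m\ge m_0$, then $h/2$ is $(a,m+1)$-regular. By induction the whole sequence $2^{-j}$ is $a$-regular, and $x$ is $k$-flat.

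If $k=0$, then (5) along this sequence shows that $x$ is isolated in $E$. There are countably many isolated points, so almost all of them are atoms. □

In the next two proofs, all estimates are for sufficiently small $h$, with a threshold that may depend on the parameters. Constants without a subscript do not depend on those parameters. On a $k$-good set, for fixed $t$ and $R$,

$$\phi_{x'}(th)/\phi_x(h)\to t^k\quad\text{uniformly in }x\in E,\ x'\in E\cap B(x,Rh).\tag{6}$$

For $x'=x$ this follows from (2). The general case follows by comparing balls of radius much larger than $Rh$.

Consequently the balls $B(x,Rr_j)$, $x\in N_j$, have overlap at most $C_R$. Also $\alpha(x,h)\le C_R\alpha(x',h')$ whenever $x,x'\in E$, $B(x,h)\subset B(x',h')$ and $h'\le Rh$. Thus summability of $\alpha(x,h)$ implies that of $\alpha(x,Rh)$. The same holds for $\beta$. Both coefficients tend to zero uniformly on $E$.

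**Proof of Lemma 3.2.** Let $d_E=\mathrm{dist}(\cdot,E)$ and

$$\eta(x,h)^2=\frac1{h^2\phi_x(h)}\int_{B(x,30h)}d_E^2\,d\mu,\qquad w_t(x,h)^2=\frac1{\phi_x(h)^3}\int_{B(x,30h)}\|W_{th}\|^2d\mu.$$

The function $\eta$ is summable, because $\sum_j\mathbf 1_{\{d_E<30r_j\}}d_E^2/r_j^2\le C$. For $z\in B(x,30h)$ with nearest point $z^*\in E$, (4) gives
$$\|W_{th}(z)\|\le C_t\,\phi_x(h)\big(e(z^*,th)+d_E(z)/h\big).$$
Since $J$ is bounded on $E$, so is $\sum_je(\cdot,tr_j)^2$. Hence each $w_t$ is summable.

*Step 1: $\beta$ is summable.* We compare with a larger scale. Let $M$ be a large power of two and $x\in E$. Normalize lengths and masses so that $Mh=1$ and $\phi_x(1)=1$. Take $\Pi$ with $\beta_0=\beta(x,4,\Pi)$ nearly minimal.

Let $P$ be the orthogonal projection on $\Pi$. Put $\ell(z)=z-Pz$, with linear part $P^\perp$, and $T(z)=\int\kappa(\|z'-z\|)\ell(z')d\mu(z')$. Then
$$\ell=T/S_1-P^\perp W_1/S_1,$$
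and $S_1\asymp1$ on $B(x,1/M)$.

Expand $\kappa(\|z'-z\|)$ to first order at $z=x$, with zero linear term if $z'=x$. For $z\in B(x,1/M)$ the remainder is at most $CM^{-1}\min(1,(M\|z'-x\|)^{-1})$. Splitting at $\|z'-x\|=M^{-1/2}$ and using (6) with $k\ge1$, its $L^2(\mu)$ norm is at most $CM^{-5/4}$.

By the Cauchy–Schwarz inequality, $T/S_1=\ell'+O(\beta_0M^{-5/4})$ on $B(x,1/M)$. Here $\ell'$ is affine, takes values normal to $\Pi$, and has linear part of norm at most $C\beta_0\le1/2$. So $\Pi'=\{\ell=\ell'\}$ is a $k$-plane, and $\mathrm{dist}(z,\Pi')\le2\|\ell(z)-\ell'(z)\|$. In the original units,

$$\beta(x,h)\le CM^{-1/4}\beta(x,4Mh)+C_Mw_M(x,h).$$

Let $2^p=8M$, and group the points of $N_j$ by their nearest point in $N_{j-p}$. This gives
$$[\beta]_j\le CM^{-1/2}[\beta]_{j-p}+C_M[w_M]_j.$$
Choose $M$ with $CM^{-1/2}\le1/2$ and sum over $j$.

*Step 2: $\alpha$ is summable.* We now compare with a smaller scale. Let $\varepsilon=2^{-p}/32$ with $p$ large, and let $x\in N_j$. Normalize so that $r_j=1$ and $\phi_x(1)=1$. Take $\Pi$ with $\beta_0=\beta(x,30,\Pi)$ nearly minimal, and put

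$$s=\beta_0+\eta(x,1)+w_\varepsilon(x,1),\qquad A^2=\sum_{x'\in N_{j+p}\cap B(x,30)}\phi_{x'}(32\varepsilon)\,\alpha(x',32\varepsilon)^2.$$

We claim that

$$\alpha(x,1)\le C\varepsilon A+C_\varepsilon s.\tag{7}$$

As $\alpha$ is bounded, we may assume $s$ small in terms of $\varepsilon$. Test (2) with a cut-off multiple of $\mathrm{dist}(\cdot,\Pi)$. This shows that, near $x$, the plane $\Pi$ is within $C\beta_0+o(1)$ of the plane given by (2). Identify $\Pi$ with $\mathbb R^k$, with origin $Px$, and let $U=\{v\in\Pi:|v|<5\}$. For $v\in U$ we get

$$\mu(B(v,\varepsilon^3))\ge c\,\varepsilon^{3k},\tag{8}$$

and therefore $d_E(v)\le\varepsilon$, since $\eta$ is small.

Let $\sigma$ be the image of $\mu|_{B(x,30)}$ under $P$. With test functions on $\Pi$, put
$$a(v)=\varepsilon^{-k-1}\inf_c\sup_{f\in\mathrm{Lip}(B(v,5\varepsilon))}\Big|\int f\,d\sigma-c\int f\Big|.$$

Choose $x'\in N_{j+p}$ within $9\varepsilon$ of $v$. Extend a test function $f$ to $f(Pz)\zeta(\mathrm{dist}(z,\Pi)/\varepsilon)$, where $\zeta$ is Lipschitz, equals $1$ on $[0,1]$ and vanishes beyond $2$. The extension is $C$-Lipschitz and supported in $B(x',32\varepsilon)$. Its $\mu$-integral differs from $\int f\,d\sigma$ by at most $C_\varepsilon\beta_0^2$.

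By the same testing argument as before, a nearly optimal plane for $\alpha(x',32\varepsilon)$ is a graph over $\Pi$ of height less than $\varepsilon$ above $B(v,5\varepsilon)$. Its surface measure projects to a multiple of Lebesgue measure. Hence $a(v)\le C\alpha(x',32\varepsilon)+C_\varepsilon s$, and

$$\|a\|_{L^2(U)}\le CA+C_\varepsilon s.\tag{9}$$

Let $\Phi_\varepsilon$ be the multiple of $\Phi(\cdot/\varepsilon)$ with integral one on $\Pi$, and let $u=\sigma*\Phi_\varepsilon$. Since $\nabla\Phi=-G$ is Lipschitz,
$$|\nabla u(Pz)|\le C_\varepsilon\big(\|W_\varepsilon(z)\|+\mathrm{dist}(z,\Pi)+\beta_0\big)\quad\text{for }z\in B(x,6).$$
Since $DG$ is Lipschitz with integral zero, $|D^2u|\le Ca(v)/\varepsilon^2$ on $\Pi\cap B(v,\varepsilon)$. Thus $|\nabla u(v)|\le|\nabla u(Pz)|+C\varepsilon a(v)$ for $z\in B(v,\varepsilon^3)$.

Square this, average over $z$ using (8), and integrate over $v\in U$. If $c_0$ is the mean of $u$ on $U$, Poincaré's inequality and (9) give

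$$\|u-c_0\|_{L^2(U)}\le C\varepsilon A+C_\varepsilon s.\tag{10}$$

Let $f\in\mathrm{Lip}(B(x,1))$, and put $g=f-f*\Phi_\varepsilon$ on $\Pi$. Then $|g|\le3\varepsilon$, $g$ is 2-Lipschitz, and

$$\int f\,d\mu-c_0\int_\Pi f=O(\beta_0)+\int_\Pi f(u-c_0)+\int_U\Big[\int g\,\Phi_\varepsilon(\cdot-v)\,(d\sigma-c_0\,d\mathscr H^k)\Big]dv.$$

An optimal constant in $a(v)$ is within $Ca(v)$ of $u(v)$. So the bracket is at most $C\varepsilon(a(v)+|u(v)-c_0|)$ in absolute value. Now (9) and (10) prove (7).

It follows that $[\alpha]_j\le C\varepsilon^2[\alpha]_{j+p}+s_j$, where $\sum_js_j<\infty$ by Step 1. Choose $\varepsilon$ with $C\varepsilon^2\le1/2$. The sequence $[\alpha]_j$ is bounded, so summing over a finite range and absorbing gives $\sum_j[\alpha]_j<\infty$.

Finally, $\int_E\beta(x,h)^2d\mu(x)\le C[\alpha]_j$ for $r_j/4\le h\le r_j/2$. This proves the last assertion. □

**Proof of Lemma 3.3.** In $\mathbb R^d$ this step could be taken from [2] or [7]. The following argument, based on Calderón's reproducing formula, works in $\mathscr F$.

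Let $\chi\neq0$ be smooth and radial on $\mathbb R^k$, supported in the unit ball, with integral zero. Put
$$\Psi=\chi*\chi,\qquad\psi(v)=\int_0^1\Psi(sv)s^{k-1}ds.$$
Then $\psi$ is supported in the ball of radius $2$. Writing $\psi_r=r^{-k}\psi(\cdot/r)$, we have $-r\partial_r\psi_r=\Psi_r$. For a unit vector $\xi$, $\int\psi=\int_0^\infty\widehat\chi(t\xi)^2dt/t>0$, and we scale $\chi$ to make this integral $1$.

These three kernels are Lipschitz functions of $|v|^2$, and we extend them radially to $\mathscr F$. Put $\theta_r=\psi_r*\mu$ and $q_r=\chi_r*\mu$. By (2), $\theta_r(x)\sim\phi_x(r)/(\omega_kr^k)$ uniformly on $E$. For a small fixed $\tau>0$ we also have $\theta_r(z)\asymp\theta_r(x)$ when $x\in E$ and $\|z-x\|\le\tau r$.

By (6), it suffices to prove that $\log\theta_{r_j}$ converges almost everywhere on $E$. Its increments are $\int_{r_{j+1}}^{r_j}(\Psi_r*\mu)\theta_r^{-1}\,dr/r$. We compare the integrand with

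$$m_r(z)=\int_{\{d_E\le\tau r\}}\chi_r(z-z')\,q_r(z')\,\theta_r(z')^{-2}d\mu(z').$$

*Step 1: the difference is quadratic.* For $x\in N_j$ choose $(\Pi,c)$ with
$$\alpha_x:=\alpha(x,30r_j,\Pi,c)\le\alpha(x,30r_j)+r_j.$$
Then $c\asymp\phi_x(r_j)r_j^{-k}$. By Lemma 3.2, the numbers $A_j=\sum_{x\in N_j}\phi_x(r_j)\alpha_x^2$ have a finite sum.

Fix $r\in[r_{j+1},r_j]$ and normalize so that $r=c=1$. Let $t(z)=\mathrm{dist}(z,\Pi)$. Let $\sigma$ be the projection on $\Pi$ of $\zeta\mu$, where now $\zeta$ is a Lipschitz cut-off equal to $1$ on $B(x,20)$ and to $0$ outside $B(x,30)$. On $\Pi$ we have

$$\Big|\int f\,d\sigma-\int f\Big|\le C\alpha_x\quad\text{for }f\in\mathrm{Lip}(B(Px,10)).\tag{11}$$

So $u=\chi*\sigma$ satisfies $|u|+|\nabla u|\le C\alpha_x$ on $\Pi\cap B(Px,8)$.

We have $\|z-z'\|^2=\|Pz-Pz'\|^2+O(t(z)^2+t(z')^2)$. For $z\in B(x,4)$ this gives, up to errors $O(\alpha_x^2+t(z)^2)$,
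$$q_1(z)=u(Pz),\qquad(\Psi*\mu)(z)=(\chi*u)(Pz),\qquad\theta_1(z)=1+O(\alpha_x).$$

Let $z\in E\cap B(x,1)$. The function $\chi(Pz-\cdot)u$ has Lipschitz constant $O(\alpha_x)$. A second use of (11) gives
$$(\chi*u)(Pz)=\int\chi(Pz-v)u(v)\,d\sigma(v)+O(\alpha_x^2)=\int\chi(z-z')q_1(z')\,d\mu(z')+O(\alpha_x^2+t(z)^2).$$
Deleting $\{d_E>\tau\}$ from the last integral costs $O(\eta(x,r_j)^2)$. Inserting $\theta_1(z')^{-2}$ then costs $O(\alpha_x^2)$. Therefore
$$|(\Psi*\mu)(z)/\theta_1(z)-m_1(z)|\le C\big(\alpha_x^2+\eta(x,r_j)^2+t(z)^2\big).$$

In the original units, the difference has $L^1(\mu|_E)$ norm at most $C(A_j+[\eta]_j)$. These bounds have a finite sum, so it remains to treat $m_r$.

*Step 2: the main term converges.* Partition $\{d_E\le\tau r_j\}$ into Borel cells contained in the balls $B(x,r_j)$, $x\in N_j$. Splitting the $z'$-integral accordingly gives
$$\int_{r_{j+1}}^{r_j}m_r\,\frac{dr}r=\sum_{x\in N_j}p_x.$$
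Each $p_x$ is supported in $B(x,2r_j)$, is bounded by $C\alpha_x$, and is $C\alpha_x/r_j$-Lipschitz. By symmetry of $\chi$, $\int p_x\,d\mu$ is an integral of $q_r^2\theta_r^{-2}$. It is therefore $O(\alpha_x^2\phi_x(r_j))$.

Subtract from $p_x$ a multiple of $(1-\|\cdot-x\|/r_j)_+$ so that its $\mu$-integral vanishes. These corrections form an absolutely convergent series in $L^1(\mu)$. Let $g_j$ be the sum of the corrected functions over $N_j$. For $i\ge j$, cancellation at scale $r_i$ and the Lipschitz bound at scale $r_j$ give
$$\Big|\int g_ig_j\,d\mu\Big|\le C2^{j-i}(A_iA_j)^{1/2}.$$
So $\sum_jg_j$ converges in $L^2(\mu)$ to some $g$.

For $x\in E$, let $\pi_i$ be the multiple of $(1-\|\cdot-x\|/r_i)_+$ with $\mu$-integral one. The same two properties give
$$\Big|\int g\pi_i\,d\mu-\sum_{j\le i}g_j(x)\Big|\le C\sum_j2^{-|i-j|}\max_{x'\in N_j}\alpha_{x'}\longrightarrow0.$$
By (D), $\int g\pi_i\,d\mu\to g(x)$ for almost every $x\in E$. □

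**Proof of Lemma 3.4.** In $\mathbb R^d$ this is the theorem of Villa [22]. We give a proof that does not involve the ambient dimension. At an atom,
$$\|b(x,h)\|\le C(x)h^{-1}\int_{B(x,h)}\|z-x\|\,d\mu(z),$$
so $J(x)<\infty$ by Fubini's theorem.

Let $k\ge1$. By Rademacher's theorem, the area formula (see [14]) and Kirszbraun's theorem, almost all of $\mathscr R_k$ is covered by countably many graphs $\Gamma(v)=v+A(v)$. Here $v$ ranges over a $k$-dimensional subspace, identified with $\mathbb R^k$, and $A$ is $\frac12$-Lipschitz with values in its orthogonal complement. Lebesgue's theorem gives $\liminf h^{-k}\phi_x(h)>0$ almost everywhere on $\mathscr R_k$. The $5r$-covering lemma gives $\limsup h^{-k}\phi_x(h)<\infty$ outside an $\mathscr H^k$-null set.

Put $T_h\nu(x)=h^{-k-1}\int_{B(x,h)}(z-x)d\nu(z)$, and let $\|\cdot\|_*$ be the norm of $L^2(dh/h)$. The kernel $K$ is a finite positive mixture of the indicators $\mathbf 1_{[0,t)}$, $t\le1$. It is therefore enough to prove $\int_E\|T\mu(x)\|_*\,d\mathscr H^k(x)<\infty$ when $E$ is a compact subset of one graph and $\phi_x(r)\le Cr^k$ for all $x\in E$, $r>0$.

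*Step 1: densities on the graph.* Write $T_hg(u)$ when $\nu=\Gamma_*(g\,dv)$ and $x=\Gamma(u)$. We prove

$$\int\|Tg(u)\|_*^2\,du\le C\|g\|_2^2\tag{12}$$

by the $T1$ method of Christ and Journé [6].

Let $\Delta(u,v)=A(u+v)+A(u-v)-2A(u)$. For a unit vector $\xi$, the maps $s\mapsto\|\Gamma(u\pm s\xi)-\Gamma(u)\|$ are increasing and uniformly bi-Lipschitz. Their inverses $s_\pm(h,\xi)$ satisfy $|s_+-s_-|\le C\|\Delta(u,s_+\xi)\|$. Pairing $v$ with $-v$ gives
$$\|T_h1(u)\|\le Ch^{-k-1}\int_{|v|<h}\|\Delta(u,v)\|\,dv+Ch^{-1}\int_{|\xi|=1}\|\Delta(u,s_+\xi)\|\,d\xi.$$
Hence
$$\int_0^r\|T_h1(u)\|^2\frac{dh}h\le C\int_{|v|<r}\|\Delta(u,v)\|^2|v|^{-k-2}dv.$$
Apply Plancherel's theorem to a cut-off of $A-A(u_0)$. It shows that the integral of the right side over $|u-u_0|<r$ is at most $Cr^k$. Carleson's embedding theorem [19, Chapter II] then gives (12) for $T_h1(u)$ multiplied by the mean of $g$ on $B(u,h)$.

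The remaining operator $R_h$ has a kernel that is bounded by $Ch^{-k}$, supported in $|v-u|\le h$, and of integral zero in $v$. On dyadic cubes of side $s\le h$ it oscillates by at most $Csh^{-k-1}$, except on cubes of total volume $Csh^{k-1}$. If $g_s$ is the dyadic martingale difference of $g$ at scale $s$, it follows that
$$\|R_hg_s\|_2^2\le C\min(s/h,h/s)\|g_s\|_2^2.$$
For $s>h$ we used that $R_hg_s$ vanishes at distance more than $h$ from the discontinuities of $g_s$. Summation proves (12).

*Step 2: the mass outside $E$.* For $z\notin E$, choose measurably a nearest point $\Gamma(u_z)\in E$. Let $p_z$ be the uniform probability density on the ball of $\mathbb R^k$ with centre $u_z$ and radius $d_E(z)$. Ordering pairs $(z,z')$ by the value of $d_E$ gives
$$\Big\|\int_{E^c}p_z\,d\mu(z)\Big\|_2^2\le C\int_{E^c}d_E(z)^{-k}\phi_{\Gamma(u_z)}(4d_E(z))\,d\mu(z)\le C.$$
Since $\mu|_E$ has a bounded density,
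$$\mu=\Gamma_*(g\,dv)+\int_{E^c}\big(\delta_z-\Gamma_*(p_z\,dv)\big)d\mu(z),\qquad g\in L^2.$$
The first term is covered by (12).

Direct integration gives $\|T\delta_z(x)\|_*\le C\|z-x\|^{-k}$. If $\|z-z'\|\le\|z-x\|/2$, it also gives
$$\|T(\delta_z-\delta_{z'})(x)\|_*\le C\|z-z'\|^{1/2}\|z-x\|^{-k-1/2}.$$
For $x=\Gamma(u)\in E$, use the second bound when $|u-u_z|\ge8d_E(z)$. Otherwise use the first bound and (12) for $p_z$. We obtain
$$\int_E\|T(\delta_z-\Gamma_*(p_z\,dv))\|_*\,d\mathscr H^k\le C$$
uniformly in $z$. Minkowski's inequality completes the proof. □

### 3.3 Arbitrary small ball probabilities

Outside $\mathscr P$ the preceding blow-up argument is not available. We replace it by an information inequality whose constants do not depend on any dimension.

**Theorem 3.2.** *Assume (A1), and let $\mu$ be any law on $\mathscr F$.*

*(i) For almost every $x\notin\mathscr R$ and every $\delta>0$, $\ \limsup_{h\to0}h^{-\delta}\|b(x,h)\|=\infty$.*

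*(ii) For each $p>0$ there is $c(p,K)>0$, independent of $\mu$, such that $\limsup_{h\to0}\|b(x,h)\|\ge c(p,K)$ at almost every $x$ with $\limsup_{h\to0}h^p\log(1/\phi_x(h))>0$.*

**Proof.** We use Lemmas 3.5 and 3.6 below. In the set of Lemma 3.5, the points with $\phi_x(C_1\varepsilon h)<\exp(-2C_1R\log(1/\varepsilon))$ have total mass at most $e^{-R}$, because any member of the cover containing such a point has mass below that threshold.

Iterate with $h_{j+1}=C_1\varepsilon_jh_j$ and $R_{j+1}=2C_1R_j\log(1/\varepsilon_j)$, and let $R_0\to\infty$. At almost every $x$ such that $\sup_{r\le h_j/\varepsilon_j}\|b(x,r)\|\le\varepsilon_j$ for all $j$, we obtain

$$\log\frac1{\phi_x(h_j)}\le C(x)\prod_{i<j}\Big(2C_1\log\frac1{\varepsilon_i}\Big).\tag{13}$$

We apply this for a sequence of starting values $h_0$ tending to zero.

For (ii), take $\varepsilon_j=\varepsilon$ so small that $C_1\varepsilon<1$ and $2C_1\log(1/\varepsilon)\le(C_1\varepsilon)^{-p/2}$. At almost every $x$ with $\limsup\|b(x,h)\|<\varepsilon$, (13) gives $\log(1/\phi_x(h))=O(h^{-p/2})$. So we may take $c(p,K)=\varepsilon$.

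For (i), fix a rational $\delta\in(0,1)$, and consider the points where $\|b(x,r)\|\le r^\delta$ for all small $r$. We may take $\varepsilon_j=h_j^{\delta/2}$, so that $\log(1/h_j)$ grows geometrically. Then (13) gives, for almost every such point and all large $t$,
$$\log(1/\phi_x(e^{-t}))\le\exp(C(x)\log^2t)\le e^{\sqrt t}.$$
By inner regularity and Lemma 3.6, almost all these points lie in $\mathscr P$. They also satisfy $J<\infty$, so Theorem 3.1 places them in $\mathscr R$. □

**Lemma 3.5.** *There is $C_1=C_1(K)\ge2$ with the following property. Let $h>0$, $R\ge1$ and $0<\varepsilon\le1/2$. The set of points $x$ with $\phi_x(h)\ge e^{-R}$ and $\sup_{r\le h/\varepsilon}\|b(x,r)\|\le\varepsilon$ is covered by at most $\exp(C_1R\log(1/\varepsilon))$ sets of diameter less than $C_1\varepsilon h$.*

**Lemma 3.6.** *Let $E$ be compact and $0<\delta<1$. Suppose that, for all $x\in E$, we have $\|b(x,r)\|\le Cr^\delta$ for $r>0$ and $\log(1/\phi_x(e^{-t}))\le e^{\sqrt t}$ for $t\ge t_0$. Then almost every point of $E$ lies in $\mathscr P$.*

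Both proofs use a nearly Gaussian average of $K$. Normalize $K(0)=1$ and put

$$\Lambda(u)=\int_0^\infty K(u/s)\,se^{-s^2/2}ds=e^{-u^2/2}g(u),\qquad g(u)=\int_0^\infty K\Big(\frac u{\sqrt{u^2+2\tau}}\Big)e^{-\tau}d\tau.$$

By (A1), $g(u)\ge c(1+u)^{-2}$ and $|g'(u)|\le C(1+u)^{-3}$. So $\log g$ is Lipschitz. Moreover
$$\Lambda(u)=K(1-)e^{-u^2/2}+\int_0^1|K'(t)|e^{-u^2/2t^2}dt,$$
which gives $|\Lambda'(u)|+|u\Lambda''(u)|\le C(1+u)^3e^{-u^2/2}$.

For $\sigma>0$, let $Z_\sigma(x)=\int\Lambda(\|z-x\|/\sigma)d\mu(z)$. Let $\nu_x$ be the law with $\mu$-density $\Lambda(\|\cdot-x\|/\sigma)/Z_\sigma(x)$, and let $m(x)$ be its mean.

The law $\nu_x$ is a mixture of the $K$-weighted laws with a random bandwidth $r$. The density of $r$ is at most $r\sigma^{-2}e^{-r^2/2\sigma^2}/Z_\sigma(x)$, so $\mathbb E\exp(r^2/4\sigma^2)\le2/Z_\sigma(x)$. Hence

$$m(x)-x=\mathbb E[r\,b(x,r)],\qquad\int\|z-x\|^2d\nu_x(z)\le\mathbb Er^2\le4\sigma^2\log\frac2{Z_\sigma(x)}.\tag{14}$$

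**Proof of Lemma 3.5.** Call the set $A$ and take $\sigma=h/\sqrt R$. On $A$ we have $Z_\sigma\ge e^{-R}\Lambda(\sqrt R)\ge e^{-CR}$, so $\mathbb Er^2\le Ch^2$. Since $r\|b(x,r)\|\le\varepsilon r+\varepsilon r^2/h$, (14) gives $\|m(x)-x\|\le C_2\varepsilon h$, with $C_2\ge1$.

For $x,x'\in A$, let $\mathscr K$ be the sum of the two Kullback–Leibler divergences between $\nu_x$ and $\nu_{x'}$. The Gaussian factor of $\Lambda$ contributes an exact term. The factor $g$ is controlled by the Lipschitz property of $\log g$ and Pinsker's inequality:
$$\mathscr K\le\sigma^{-2}\langle x-x',m(x)-m(x')\rangle+C\sigma^{-1}\|x-x'\|\sqrt{\mathscr K}.$$
Thus $\mathscr K\le C\|x-x'\|^2/\sigma^2$ whenever $\|x-x'\|\ge\varepsilon h$.

Let $4C_2\varepsilon h\le s\le2h$, and let $x_1,\dots,x_L\in A$ have mutual distances in $[s,4s]$. Take $N=\lceil Ch^2/s^2\rceil$ independent draws from $\nu_{x_i}$. By Chebyshev's inequality, their average is at distance less than $s/2$ from $x_i$ with probability at least $1/2$. Fano's inequality (see [21]) yields
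$$\log L\le C(Ns^2/\sigma^2+1)\le CR.$$

So the part of $A$ in any ball of radius $2s$ is covered by $e^{CR}$ balls of radius $s$. The whole of $A$ is covered by $e^R$ balls of radius $2h$, since $\phi_x(h)\ge e^{-R}$ on $A$. Halving the radius $O(\log(1/\varepsilon))$ times proves the lemma. □

**Proof of Lemma 3.6.** Assume $\mu(E)>0$. Put $p=1+\delta/2$, $q=1+3\delta/4$ and $\sigma=e^{-t}$, increasing $t_0$ when needed. Let $D_t(x)=\sigma\partial_\sigma\log Z_\sigma(x)\ge0$.

*Step 1: a covering bound with exact leading constant.* On $E$ we have $Z_\sigma\ge c\exp(-e^{\sqrt t})$. By (14), $\|m(x)-x\|\le\sigma^{1+\delta}e^{C\sqrt t}$.

Define $W$ and $Q$ as in (4), with $\Lambda$ in place of $\kappa$. Then $W(x)=Z_\sigma(x)(m(x)-x)/\sigma$ and $\mathrm{tr}\,Q=Z_\sigma D_t$.

Fix $x\in E$. On $B(x,2\sigma^p)$, both $Z_\sigma$ and the Lipschitz constant of $\sigma^2DW$ are at most $e^{C\sqrt t}Z_\sigma(x)$. To see this, split the integrals at $\|z-x\|=\sigma e^{\sqrt t}$. Inside, moving the centre changes the Gaussian factor by a bounded ratio, and the polynomial factors are at most $e^{C\sqrt t}$. Outside, the integrands are $O(\exp(-e^{2\sqrt t}/4))=O(Z_\sigma(x))$.

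Taylor's formula now gives
$$\|(I-Q(x)/Z_\sigma(x))(x'-x)\|\le e^{C\sqrt t}\sigma^{1+\delta}\quad\text{for }x'\in E\cap B(x,2\sigma^p).$$
At most $(1+1/t)D_t(x)$ eigenvalues of $Q(x)/Z_\sigma(x)$ exceed $t/(t+1)$. So $E\cap B(x,2\sigma^p)$ lies within $o(\sigma^q)$ of an affine subspace of at most that dimension. It is therefore covered by at most $L(x)$ sets of diameter less than $\sigma^q$, where
$$\log L(x)=((q-p)t+C)D_t(x).$$

*Step 2: the entropy grows linearly.* Let $\mu_E=\mu(\cdot\mid E)$ and
$$I(t)=-\int\log\mu_E(B(x,e^{-t}))\,d\mu_E(x),\qquad\ell(t)=-\int\log Z_{e^{-t}}(x)\,d\mu_E(x).$$
By compactness $I$ is finite. Also $0\le\ell\le I+C_3$ and $\ell'=\int D_t\,d\mu_E$. Fubini's theorem gives

$$\int\frac{\mu_E(B(x,\sigma^p))}{\mu_E(B(x,\sigma^q))L(x)}\,d\mu_E(x)=\int\!\!\int_{B(z,\sigma^p)}\frac{d\mu_E(x)}{\mu_E(B(x,\sigma^q))L(x)}\,d\mu_E(z)\le1.$$

For the last inequality, take a minimal cover of $E\cap B(z,\sigma^p)$ by sets of diameter less than $\sigma^q$, with $L_z$ members. Then $L(x)\ge L_z$ on this set, and each member contributes at most $1/L_z$.

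By Jensen's inequality,
$$I(qt)-I(pt)\le((q-p)t+C)\,\ell'(t).$$
Divide by $t$ and integrate over $[t_0,T]$. With $a(t)=(I(t)+C_3)/t$, we obtain

$$\frac1{(q-p)T}\int_{pT}^{qT}a(t)\,dt\le a(T)+\frac CT\Big(1+a(T)+\int_{t_0}^Ta(t)\frac{dt}t\Big).$$

Start from $T_0=t_0$, and choose $T_{j+1}\in[pT_j,qT_j]$ at which $a$ does not exceed its mean on that interval. Put $M_j=\max(1,a(T_0),\dots,a(T_j))$. Since $I$ is non-decreasing, $a\le qM_j$ on $[t_0,T_j]$. Hence
$$M_{j+1}\le M_j(1+CT_j^{-1}\log T_j).$$
The $T_j$ grow geometrically, so $M_j$ is bounded. By Fatou's lemma, $\liminf_jT_j^{-1}\log(1/\phi_x(e^{-T_j}))<\infty$ almost everywhere on $E$. □

### 3.4 Bias of the hazard estimator and asymptotic normality

For $a\in\mathscr F$, let $\mathfrak B_a$ denote the bias $\mathfrak B$ in the Cox model $\lambda(x,y)=e^{\langle a,x\rangle}$, at a fixed $y>0$.

**Corollary 3.1.** *Assume (A1), and let $\mu$ be any law on $\mathscr F$.*

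*(i) For almost every $x\in\mathscr R$, every model satisfying (A2) has $\mathfrak B(x,h)=o(h)$ and $\int_0^{h_0}\mathfrak B(x,h)^2h^{-3}dh<\infty$ for small $h_0$.*

*(ii) For almost every $x\notin\mathscr R$, there is a residual set of $a\in\mathscr F$, depending on $x$, for which $\limsup_{h\to0}h^{-1-\delta}|\mathfrak B_a(x,h)|=\infty$ for all $\delta>0$.*

*(iii) If $\dim\mathscr F<\infty$, then for Lebesgue-almost every $a$, the integral in (i) diverges for $\mathfrak B_a$ at almost every $x\notin\mathscr R$.*

**Proof.** We use (3) throughout. By Lemmas 3.4 and 3.1, almost every point of $\mathscr R_k$ is $k$-flat and has $J<\infty$. At a flat point $b\to0$, since the limit in (2) is symmetric and gives no mass to the unit sphere. This proves (i).

Part (ii) follows from Theorem 3.2(i) and the Banach–Steinhaus theorem, applied for $\delta=1/2,1/3,\dots$

For (iii), the vectors $a$ with $\int_0^1\langle a,b(x,h)\rangle^2dh/h<\infty$ form a subspace. By Theorem 3.1 it is proper for almost every $x\notin\mathscr R$. Fubini's theorem concludes. □

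At rectifiable points, the small ball hypotheses used for limit theorems hold automatically, and the classical argument applies.

**Corollary 3.2.** *For almost every $x\in\mathscr R_k$, the limit $\theta(x)=\lim_{h\to0}h^{-k}\phi_x(h)$ exists in $(0,\infty)$. If (A1)–(A3) hold, $h_K,h_H\to0$ and $nh_Hh_K^k\to\infty$, then*

$$\big(nh_H\theta(x)h_K^k\big)^{1/2}\big(\widehat\lambda-\lambda-B_n\big)\xrightarrow{\mathscr D}\mathscr N\Big(0,\ \frac{M_2}{M_1^2}\,\frac{\lambda}{1-F_Y}\int H'^2\Big).$$

*Here $M_i=k\int_0^1K(t)^it^{k-1}dt$, or $K(0)^i$ if $k=0$, and*

$$B_n=\frac{\partial_y^2f_Y+\lambda\,\partial_yf_Y}{2(1-F_Y)}\,h_H^2\int t^2H'(t)\,dt+o(h_H^2+h_K).$$

**Proof.** The existence of $\theta(x)$ follows from Lemmas 3.4, 3.1 and 3.3. It gives $\mathbb EK_1^i\sim M_i\phi_x(h_K)$.

Divide the numerator and denominator of $\widehat\lambda$ by $n\mathbb EK_1$, and let $\lambda+B_n$ be the ratio of their expectations. Taylor's formula and $b\to0$ give the expansion of $B_n$.

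The denominator has variance $O(1/(n\phi_x(h_K)))$, which is negligible. The numerator has variance equivalent to $M_2f_Y\int H'^2/(M_1^2nh_H\phi_x(h_K))$, and its independent summands are $O(1/(nh_H\phi_x(h_K)))$. Lindeberg's theorem and Slutsky's lemma finish the proof. □

## 4 Remarks and commentary

1. The three types of small ball behaviour listed in [3] can be treated without a hypothesis on the rescaled law. The following statements hold almost everywhere.
   - If $\phi_x(h)\asymp h^\gamma$, then $b\to0$ requires $\gamma$ to be an integer, by Lemma 3.1. Moreover $J<\infty$ exactly on $\mathscr R$.
   - If $\log(1/\phi_x(h))\asymp h^{-p}$, the worst-case first-order bias is at least a fixed multiple of $h$ along a sequence of bandwidths, by Theorem 3.2(ii).
   - The behaviour $\phi_x(h)\sim\psi(x)/|\log h|$ with $\psi(x)>0$ occurs only on a null set. It implies $b\to0$, and Lemma 3.1 would then make $x$ an atom.

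2. The condition $J<\infty$ cannot be replaced by $b\to0$. Carleson [5] constructed singular measures on the line for which adjacent intervals of equal length have asymptotically equal mass. They are 1-flat at every point.

3. The normalization in $J$ is comparable with that of (1) when $\phi_x(h)\asymp h^k$. When the upper density is finite and the lower density vanishes, (1) is the weaker requirement. So Theorem 3.1 does not contain the theorem of [17]. Its advantage is that neither $k$ nor a density is given in advance.

4. In infinite dimension, the dependence on $x$ in Corollary 3.1(ii) is necessary. Let $X=\mathbf 1_{[0,U]}\in L^2[0,1]$ with $U$ uniform on $[0,1]$. For small $h$, $\phi_x(h)=2h^2$ and $\|b(x,h)\|$ is a positive constant, so $\mu(\mathscr R)=0$. Yet for each fixed $a$, Lebesgue's theorem gives $\mathfrak B_a(x,h)=O(h^2)$ almost everywhere. The example also shows that an exact integer power law for small balls does not make $b$ small.

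5. One case is left open. We have not proved that $J=\infty$ almost everywhere outside $\mathscr P$, where only Theorem 3.2 applies. Such a result would remove $\mathscr P$ from Theorem 3.1.

6. Semi-norms coming from an inner product, such as those based on derivatives or principal components, are covered after passing to the completed quotient. The supremum norm is not covered. Since $b$ does not involve the response, Theorems 3.1 and 3.2 apply equally to kernel regression and to kernel conditional density estimation.
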